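# The Cost of Crossing Unsafe Regions in Safe Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization of an unknown function under an unknown safety constraint that no evaluation may violate. Available guarantees cover the safe region connected to the starting parameter, or a set defined implicitly by an expansion operator. They do not say how wide an unsafe region can be crossed, or at what cost. In this paper, we answer both questions for a class of kernels that includes the RBF, rational quadratic and Matérn families. We show that, from a sufficiently thick safe region, the widest gap that can be crossed with $n$ noisy evaluations is a truncated logarithmic integral of the spectral density, up to an additive term independent of $n$. The upper limit holds for every safe algorithm, and the ISE-BO algorithm of Bottero et al. attains it. For the RBF kernel, a gap of $\Delta$ lengthscales costs $\exp((\pi^2/2+o(1))\Delta^2)$ evaluations. For the rational quadratic kernel the cost is doubly exponential, again with an exact constant. For the RBF kernel we also determine the exact exponent when the safe regions are arbitrary Lipschitz domains.

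**Keywords:** Safe Bayesian Optimization, Safe Exploration, Gaussian Processes, Lower Bounds, Extrapolation

## 1 Introduction

When we tune a physical system by experiment, some parameters can damage it, and we rarely know in advance which ones. Safe Bayesian optimization (BO) starts from one safe parameter and evaluates a new one only when the data certify it (Sui et al., 2015; Berkenkamp et al., 2023). The quality of the solution is then limited by how far certification can spread. If the safe parameters form several regions, the best one may lie behind an unsafe gap.

The connected safe region around the seed is often taken to be the most that can be reached (Kirschner et al., 2019). This is right when certification rests on a Lipschitz constant alone. Bottero et al. (2024) rely only on a Gaussian process (GP) posterior, and define the largest reachable safe set through an operator that asks what a GP can infer outside a set on which the constraint is known accurately. Such an operator can jump over unsafe parameters. Their analysis leaves open how far it jumps, and whether another algorithm could jump further.

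**Our contribution** We associate with the kernel an explicit function $L(n)$, the *horizon*, and prove three results.

- Knowing the constraint to accuracy $n^{-1/2}$ on a thick set determines it up to distance $L(n)$ and no further. The transition has bounded width (Theorem 6).
- With $n$ evaluations, no safe algorithm crosses gaps appreciably wider than $L(n)$, even one tailored to the instance. The ISE-BO rule analyzed by Bottero et al. (2024) crosses all appreciably narrower gaps from thick regions, and finds the optimum behind them (Theorems 7 and 8).
- When the safe regions are not thick, their shape matters. For the RBF kernel we find the exact exponent of the cost for every configuration of Lipschitz regions (Theorem 11).

### 1.1 Related work

Sui et al. (2015, 2018) and Bottero et al. (2024) analyze safe exploration on finite domains. Prajapat et al. (2024) remove the dependence on the discretization and guarantee exploration of the connected region; our Lemma 4 adapts their argument. Hübotter et al. (2024) bound the variance outside the sampling set under a submodularity assumption.

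To reach disconnected regions, Baumann et al. (2021) use backup controllers and Li et al. (2024) use data from a related task. The latter also prove the result closest to Theorem 7: the standard GP safe set stays within a radius of the data that is set by the decay of the kernel. That bound is one-sided and concerns one certification rule. Ours covers all algorithms and is attained. Like the lower bounds of Scarlett et al. (2017), it hides bump functions from the algorithm.

It is classical that exact prediction is governed by the logarithmic integral of the spectral density (Paley and Wiener, 1934; Krein, 1945), and Yarotsky (2013) studies the consequences of such extrapolation for BO with the RBF kernel. Quantitative versions are known for quasianalytic classes (Bang, 1953; Nazarov et al., 2004) and for analytic functions (Demanet and Townsend, 2019; Trefethen, 2020). Here we need the range of extrapolation up to an additive constant, because a multiplicative loss changes the exponent of the cost.

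We borrow two further techniques. One builds an entire function by discretizing a density of zeros (Beurling and Malliavin, 1962; Koosis, 1992). The other combines plurisubharmonic envelopes with Hörmander's estimate, as in the theory of Bergman kernels (Berman, 2009).

## 2 Problem Statement and Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact with diameter $D$. The objective $f$ and the constraint $s$ are unknown, and $x$ is safe if $s(x)\ge0$. An evaluation at $x$ returns $f(x)$ and $s(x)$, each with independent $\mathcal N(0,\sigma_\nu^2)$ noise. We know a safe seed $x_0$ and a bound $B$ on the norms of $f$ and $s$ in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$.

**Definition 1 (Safe algorithm).** A possibly randomized algorithm is *$\delta$-safe* if, for every $s$ with $\|s\|\le B$ and $s(x_0)\ge0$, it evaluates an unsafe parameter with probability at most $\delta$.

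We fix a margin $\varepsilon>0$ and consider instances with $s(x_0)\ge\varepsilon$. The remaining problem parameters enter our bounds only through
$$Q:=\max\{3,\ B,\ D,\ \sigma_\nu,\ 1/\sigma_\nu,\ 1/\varepsilon,\ 1/\delta\}.$$
The constants $c,C>0$ depend only on $k$ and $d$, and may change between occurrences.

### 2.1 Probabilistic model

**Assumption 2.** The kernel is $k(x,x')=\int_{\mathbb R^d} e^{i\xi\cdot(x-x')}\rho(|\xi|)\,d\xi$, with $k(x,x)=1$. The function $\rho:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing, and $v\mapsto\ln\rho(\sqrt v)$ is convex. For some $\kappa>0$, $r^{d+\kappa}\rho(r)$ is nonincreasing for large $r$.

The convexity condition holds for every scale mixture of RBF kernels, by Hölder's inequality. Section 6 lists examples. We regard functions in $\mathcal H$ as defined on $\mathbb R^d$ and write $g(x)=\int e^{i\xi\cdot x}\hat g(\xi)\,d\xi$, so that $\|g\|^2=\int|\hat g|^2/\rho$.

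We model $f$ and $s$ by independent centered GPs with kernel $k$ and nominal noise variance $\lambda>0$. After $j$ evaluations the posterior means are $\mu_j^f$ and $\mu_j^s$, the common posterior covariance is $k_j$, and $\sigma_j^2(x)=k_j(x,x)$. The information capacity $\gamma_j$ is the maximum of $\frac12\ln\det(I+\mathbf K/\lambda)$ over kernel matrices $\mathbf K$ of $j$ points in $\mathcal X$.

### 2.2 Safe set

Let $\beta_j=B+\sigma_\nu\sqrt{2(\gamma_j+\ln(2/\delta))/\lambda}$. By Abbasi-Yadkori (2012, Theorem 3.11), the event
$$\mathcal E=\{|s-\mu^s_j|\le\beta_j\sigma_j\text{ and }|f-\mu^f_j|\le\beta_j\sigma_j\text{ on }\mathcal X,\text{ for all }j\}$$
has probability at least $1-\delta$. The safe sets are
$$S_0=\{x_0\},\qquad S_j=S_{j-1}\cup\{x\in\mathcal X:\mu_j^s(x)\ge\beta_j\sigma_j(x)\}.$$
They are compact, and on $\mathcal E$ they contain only safe parameters.

### 2.3 Reachable safe sets

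We describe reachability by two geometric sets. A *runway* for $z$ with gap $\Delta\ge0$ and length $R>0$ is a segment $\{z-uv:\Delta\le u\le\Delta+R\}$, where $v$ is a unit vector. Let $X_\varepsilon=\{x\in\mathcal X:s(x)\ge\varepsilon\}$.

**Definition 3 (Outer and inner reachable sets).** The set $S^+(\Delta)$ consists of the safe parameters joined to $x_0$ by a finite sequence of safe parameters with steps of length at most $\Delta$.

The set $S^-(\Delta,R)$ is the smallest union of connected components of $X_\varepsilon$ with two properties. It contains $x_0$, and it contains every $z\in X_\varepsilon$ for which it contains a runway of length $R$ and gap at most $\Delta$.

If $X_\varepsilon$ is a union of closed balls of diameter $R$, their diameters provide runways. Then $S^-(\Delta,R)$ is everything reachable within $X_\varepsilon$ by steps of length at most $\Delta$, and the two definitions differ only in the margin.

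## 3 Safe Optimization Algorithm

We use the version of ISE-BO for which Bottero et al. (2024) state their convergence theorem. Its exploration term $\alpha^{\rm ISE}_j(x)$ approximates the largest information that an evaluation at $x$ gives about the safety of a parameter. We need only their bound $\alpha_j^{\rm ISE}(x)\le\ln(2)\,\sigma_j^2(x)/\lambda$. Its optimization term is max-value entropy search with a fixed value $\phi$ for the maximum.

**Algorithm 1 (ISE-BO with budget $n$).**

1. Set $\phi=2(B+\beta_n)$.
2. For $j=0,\dots,n-1$, evaluate
$$x_{j+1}\in\arg\max_{x\in S_j}\ \max\Big\{\alpha_j^{\rm ISE}(x),\ \frac{\sigma_j^2(x)}{(\phi-\mu_j^f(x))^2}\Big\}.$$
3. Let $\hat\jmath<n$ minimize $\max_{S_j}\sigma_j$, and return $\hat x\in\arg\max_{S_{\hat\jmath}}\mu^f_{\hat\jmath}$.

The algorithm is $\delta$-safe by construction. The next lemma is all we use about its selection rule.

**Lemma 4.** Let $\theta^2=\frac19\min\{1,4\lambda/\phi^2\}$ and $\eta_n^2=2(1+\lambda)\gamma_n/(\theta^2n)$. On $\mathcal E$ we have $\sigma_{\hat\jmath}\le\eta_n$ on $S_{\hat\jmath}$. If also $2\beta_n\eta_n<\varepsilon$, then $S_{\hat\jmath}$ contains every component of $X_\varepsilon$ that it meets.

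## 4 Theoretical Results

We first define the horizon and show that it governs extrapolation. We then derive matching bounds for safe optimization, and finally treat regions of arbitrary shape. All proofs are in Appendix A.

### 4.1 Definition of the horizon

**Definition 5 (Horizon).** For real $n\ge1$,
$$L(n):=\frac1\pi\int_0^\infty\frac{\min\{\ln(\rho(0)/\rho(r)),\ \ln n\}}{1+r^2}\,dr .$$
For $n<1$ we set $L(n)=0$.

This is the logarithmic integral of the spectral density, truncated at the noise level. Two candidate constraints that agree to accuracy $\eta$ on a set differ by a function that is small there. The next theorem says how far away that function must remain small.

**Theorem 6.** Let $0<\eta\le1$ and $z\in\mathbb R^d$.

(a) There is $g\in\mathcal H$ with $\|g\|\le1$ and $g(z)\ge c$, such that $|g(x)|\le\eta$ whenever $|x-z|\ge L(\eta^{-2})+C$.

(b) If $\|g\|\le1$ and $|g|\le\eta$ on a runway for $z$ with gap $\Delta$ and length $R$, then
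$$|g(z)|\le C\exp\Big\{-c\Big(\frac{R}{R+\Delta}L(\eta^{-2})-\Delta\Big)_+^2\Big\}.$$

Part (a) allows observations all around $z$, whereas part (b) uses a single segment. Thus one long runway has, up to a constant, the same range as the whole exterior of a ball. This is why a single number describes reachability in every dimension.

### 4.2 Matching bounds for safe optimization

The first bound makes no assumption on the shape of the safe set or on how the algorithm certifies safety.

**Theorem 7.** Suppose $\|s\|\le B/C$. For every $\delta$-safe algorithm, with probability at least $1-7\delta$, the first $n$ evaluations lie in $S^+(\bar\Delta)$, where
$$\bar\Delta=L(nQ^6)+C\le L(n)+C'\sqrt{\ln Q}$$
and $C'$ also depends only on $k$ and $d$.

The second bound shows that ISE-BO uses essentially all of this range.

**Theorem 8.** For every $n$ there is a choice of $\lambda$, depending only on $k,d,n,D$, for which Algorithm 1 has the following property. Let $\|f\|,\|s\|\le B$. With probability at least $1-\delta$ all evaluations are safe and, for all $\Delta\ge0$ and $R>0$ with
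$$\big(\Delta+C\sqrt{\ln Q}\big)\Big(1+\frac\Delta R\Big)\le L(n),\tag{1}$$
we have
$$S_n\supseteq S^-(\Delta,R)\qquad\text{and}\qquad f(\hat x)\ge\sup_{S^-(\Delta,R)}f-\varepsilon .$$
If $\rho$ decays at least exponentially, the same holds for the standard choice $\lambda=\sigma_\nu^2$, with $Q$ replaced by $Q\ln(3n)$.

For $R\ge\Delta^2\ge1$, the two theorems locate the widest crossable gap at $L(n)\pm O(\sqrt{\ln Q})$. Inverting this relation gives the cost of a gap.

**Corollary 9.** Consider instances indexed by $\Delta\to\infty$, with $Q=\Delta^{O(1)}$, $\delta\le1/20$ and $\|s\|\le B/C$. Suppose that a target $z$, for example the global safe optimum, satisfies
$$z\in S^-((1+o(1))\Delta,R)\setminus S^+((1-o(1))\Delta),\qquad R/\Delta\to\infty .$$
Let $N$ be the least budget with which some $\delta$-safe algorithm evaluates $z$ with probability at least $1/2$. If $L$ is unbounded, then
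$$L(N)=(1+o(1))\Delta .$$
If $L$ is bounded, then $N=\infty$ for large $\Delta$.

### 4.3 Safe regions of arbitrary shape

When $R$ and $\Delta$ are comparable, (1) loses a constant factor. We remove this loss for the RBF kernel $\exp(-|x-x'|^2/2\ell^2)$, in the regime where the lengthscale $\ell$ is small compared with the regions.

Fix $\mathcal X$ and disjoint sets $K_0,\dots,K_J\subset\mathcal X$, with $J\ge1$ and $x_0\in K_0$. Each is the closure of a connected Lipschitz domain. The goal is to reach $K_J$. Let $\mathcal U$ be the class of plurisubharmonic functions $u$ on $\mathbb C^d$ with $u(\zeta)\le2|\operatorname{Im}\zeta|^2$.

**Definition 10 (Crossing cost).** For $K\subset\mathbb R^d$ and $z\in\mathbb R^d$, let
$$T(K,z):=\sup\{-\sup\nolimits_Ku:\ u\in\mathcal U,\ u(z)=0\}.$$
For $I\subset\{0,\dots,J\}$, write $K_I=\bigcup_{i\in I}K_i$ and $F_I=\bigcup_{i\notin I}K_i$, and define
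$$T^*:=\max_{I:\ 0\in I,\ J\notin I}\ \inf_{z\in F_I}T(K_I,z).$$

The maximum selects the most expensive cut between the seed and the target. It accounts both for stepping stones and for combining data from several regions.

**Theorem 11.** For each $\ell$, let $s_\ell$ be a constraint with $\|s_\ell\|\le B/2$ and $s_\ell\ge\varepsilon$ on $\bigcup_iK_i$. Suppose that its safe set lies within distance $o(1)$ of $\bigcup_iK_i$ as $\ell\to0$. The problem parameters may depend on $\ell$, provided $\ln Q=o(\ell^{-2})$. Let $\ell^2\ln n\to t\in[0,\infty)$.

(a) If $t<T^*$, every $\delta$-safe algorithm evaluates a parameter of $K_J$ within $n$ steps with probability at most $2\delta+o(1)$.

(b) If $t>T^*$ and $\ell$ is small, Algorithm 1 with $\lambda=\sigma_\nu^2$ has $K_J\subseteq S_n$ with probability at least $1-\delta$.

For fixed $\delta<1/4$, reaching $K_J$ with probability $1/2$ therefore costs $\exp((T^*+o(1))/\ell^2)$ evaluations. ISE-BO attains this exponent without knowing the regions.

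## 5 Discussion and Limitations

The lower bounds hold for every constraint whose norm is a fixed factor below $B$. They do not cover an algorithm that knows the norm exactly.

The constants depend on the kernel and are not optimized. The results are therefore sharp for wide gaps, and do not give numerical thresholds for gaps of about one lengthscale. For Matérn kernels they say only that the range is bounded. Outside the RBF case, we do not determine the sharp dependence on $R$ when $R=O(\Delta)$.

Our upper bounds use ISE-BO only through Lemma 4. They apply equally to uncertainty sampling in the safe set, and we do not analyze the variant with sampled maxima. By the lower bounds, no other acquisition function can improve the leading exponent.

Finally, long jumps depend on the tail of the spectral density. Two kernels that look alike can have very different horizons, so a certificate across a gap is only as reliable as the smoothness assumption behind it.

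## 6 Examples

**Standard kernels** The table gives the horizon and the cost from Corollary 9, with distances in lengthscales. The rational quadratic kernel is $(1+|x-x'|^2/2\alpha)^{-\alpha}$, with $\alpha>d/2$ so that $\rho$ is bounded.

| Kernel | $\ln(\rho(0)/\rho(r))$ | $L(n)$ up to $O(1)$ | Cost $N$ of a gap $\Delta$ |
|---|---|---|---|
| RBF | $r^2/2$ | $\frac1\pi\sqrt{2\ln n}$ | $\ln N\sim\frac{\pi^2}{2}\Delta^2$ |
| Rational quadratic | $\sqrt{2\alpha}\,r+O(\ln(2+r))$ | $\frac{\sqrt{2\alpha}}{\pi}\ln\ln n$ | $\ln\ln N\sim\frac{\pi}{\sqrt{2\alpha}}\Delta$ |
| Matérn | $O(\ln(2+r))$ | $0$ | infinite for large $\Delta$ |

**Two safe balls** Take two balls of diameter $R$ at distance $\Delta$. Consider the function equal to $1$ within distance $C$ of the balls, to $-1$ on the rest of the $C$-neighborhood of $\mathcal X$, and to $0$ elsewhere. Let $s$ be its convolution with $k$.

The kernels in the table are positive and integrable. For large $C$, the function $s$ is therefore at least $c$ on the balls, and negative at all points of $\mathcal X$ farther than $2C$ from them. Its norm is polynomial in $D$, so Corollary 9 applies with $R=\Delta^2$ and $D=O(R)$.

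For the RBF kernel, rescale this example and compare Theorem 11 with Theorems 7 and 8. For any two fixed balls of diameter $R$ at distance $\Delta$, this gives
$$\frac{\pi^2}2\Delta^2\le T^*\le\frac{\pi^2}2\Delta^2\Big(1+\frac\Delta R\Big)^2 .$$

**A small seed region** Some thickness condition is necessary. Let $K$ be the ball of radius $r$ around the origin, and let $z=(a,0,\dots,0)$. The function
$$u(\zeta)=a^2\ln(e|\zeta_1|^2/a^2)-\operatorname{Re}\zeta_1^2$$
vanishes at $z$ and lies in $\mathcal U$, because $\ln(ex)\le x$. Hence $T(K,z)\ge a^2\ln(a^2/(er^2))$, which diverges as $r\to0$.

## 7 Conclusions

We have determined how far safe exploration can extend beyond the connected safe region. From thick regions, the range with $n$ evaluations is the horizon $L(n)$, which can be read off the spectral density. No safe algorithm exceeds it by more than a term independent of $n$, and ISE-BO attains it. For the RBF kernel, an extremal problem gives the exact exponent of the cost for all Lipschitz configurations.

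## Appendix A. Proofs

### A.1 Properties of the horizon

We begin with a more convenient form of $L$. Let $\Omega(r)=\ln(\rho(0)/\rho(r))$ and $A=\Omega(1)/2$. As a function of $r^2$, $\Omega$ is concave, nondecreasing, unbounded and zero at the origin, so $A>0$. Define
$$\omega(r)=\min\{\Omega(r)/2,\ Ar^2\},\qquad \omega_t=\min\{\omega,t\},\qquad \Lambda(t)=\frac2\pi\int_0^\infty\frac{\omega_t(r)}{r^2}\,dr,$$
with $\Lambda(t)=0$ for $t\le0$. The function $v\mapsto\omega_t(\sqrt v)$ is concave and nondecreasing, with slope at most $A$.

Since $\omega=\Omega/2$ on $[1,\infty)$, we have $0\le\Omega/2-\omega\le A$. Together with the last condition of Assumption 2, this gives
$$ce^{-2\omega}\le\rho\le Ce^{-2\omega},\qquad \tau(r):=\int_{|\xi|\ge r}\rho(|\xi|)\,d\xi\le C(1+r)^de^{-2\omega(r)}.\tag{2}$$
From $\omega_t(r)\le Ar^2$ we obtain, for $p>0$,
$$0\le\Lambda(t)-\frac2\pi\int_0^\infty\frac{\omega_t(r)}{p^2+r^2}\,dr\le Ap,\qquad\text{and hence}\qquad |L(e^{2t})-\Lambda(t)|\le A.\tag{3}$$
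Finally, $\Lambda$ is concave on $[0,\infty)$, vanishes at $0$, and satisfies $\Lambda(t)\le\frac4\pi\sqrt{At}$. Therefore, for $t>0$ and $a\ge0$,
$$\Lambda(t)-\Lambda(t-a)\le C\min\{\sqrt a,\ a/\sqrt t\}.\tag{4}$$

### A.2 A bump whose radius is the horizon

Both parts of Theorem 6 use a compactly supported function whose spectrum decays like $e^{-\omega_t}$. We construct its Fourier transform first.

**Lemma 12.** For every $t>0$ there is an even entire function $G$, real on $\mathbb R$ and of exponential type at most $\Lambda(t)+1$, such that for $r\ge0$
$$|G(r)|\le C(1+r)^{-d-2}e^{-\omega_t(r)},\qquad G(r)\ge1-Cr^2 .$$

**Proof.** The concave function $v\mapsto\omega_t(\sqrt v)$ equals $Av$ near zero and is eventually constant. Hence
$$\omega_t(r)=\int\min\{r^2,W^2\}\,m(dW)$$
for a positive measure $m$ of mass $A$ with compact support in $(0,\infty)$. It follows that $\Lambda(t)=\frac4\pi\int W\,m(dW)$.

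For $r,W>0$ we claim that
$$\int_0^\infty a\,\ln\Big|1-\frac{r^2}{a^2}\Big|\,\ln\Big|\frac{W+a}{W-a}\Big|\,da=-\frac{\pi^2}2\min\{r^2,W^2\}.\tag{5}$$
In the upper half-plane, take the branches of $F_1=\log(1-r^2/\zeta^2)$ and $F_2=\log\frac{\zeta+W}{\zeta-W}$ that vanish at infinity. At a real point $a$,
$$\operatorname{Im}F_1=\pi\operatorname{sgn}(a)\mathbf 1_{|a|<r},\qquad \operatorname{Im}F_2=-\pi\mathbf 1_{|a|<W}.$$
The function $\zeta F_1F_2$ is $O(|\zeta|^{-2})$ and has only logarithmic singularities. Its integral over $\mathbb R$ therefore vanishes, and the real part of this identity is (5).

Define the positive density
$$q(a)=\frac{2a}{\pi^2}\int\ln\Big|\frac{W+a}{W-a}\Big|\,m(dW),\qquad a>0 .$$
Put $h_r(a)=\ln|1-r^2/a^2|$. By (5), $\int_0^\infty h_rq=-\omega_t(r)$. Also, $q(a)\to\Lambda(t)/\pi$ as $a\to\infty$. Since $\int_0^\infty a^{-1}\ln|\frac{1+a}{1-a}|\,da=\pi^2/2$, we have $\int_0^\infty q(a)a^{-2}da=A$.

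Choose $0=a_0<a_1<\cdots$ with $\int_0^{a_j}q=j$, and let
$$P(\zeta)=\prod_{j\ge1}(1-\zeta^2/a_j^2).$$
Then $\sum_{j\ge1} a_j^{-2}\le A$, so $P(r)\ge1-Ar^2$ whenever $Ar^2\le1$. Since $a_j/j\to\pi/\Lambda(t)$, comparison with the product for $\sinh$ shows that $P$ has type at most $\Lambda(t)$.

To bound $P(r)$, let $a_i<r<a_{i+1}$. The function $h_r$ decreases on $(0,r)$ and increases on $(r,\infty)$. Thus $h_r(a_j)\le\int_{a_{j-1}}^{a_j}h_rq$ for $1\le j\le i$, and $h_r(a_j)\le\int_{a_j}^{a_{j+1}}h_rq$ for $j>i$. Summing and applying Jensen's inequality gives
$$\ln|P(r)|+\omega_t(r)\le-\int_{a_i}^{a_{i+1}}h_rq\le4\ln\int_{a_i}^{a_{i+1}}e^{-h_r/4}q\le4\ln\Big(2+\int_0^{2r}e^{-h_r/4}q\Big).$$
The last integral is at most $Cr^2$. To see this, substitute $a=ru$ and apply the Cauchy–Schwarz inequality, using
$$\int_0^2|1-u^{-2}|^{-1/2}du<\infty,\qquad \sup_{w>0}\int_0^2\ln^2\Big|\frac{w+u}{w-u}\Big|\,du<\infty .$$
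Hence $|P(r)|\le C(1+r)^8e^{-\omega_t(r)}$.

Now take $G(\zeta)=P(\zeta)\big(\frac{\sin(\zeta/M)}{\zeta/M}\big)^M$ with $M=d+10$. It has the stated type and upper bound. The lower bound follows from that on $P$ for small $r$, and from $|G|\le C$ otherwise. ∎

**Lemma 13.** Let $t>0$ and $d'\in\{1,d\}$. There is a real function $\chi$ on $\mathbb R^{d'}$ such that $\chi(x)\ge2$ for $|x|\le c$, $\chi(x)=0$ for $|x|\ge\Lambda(t)+C$, and
$$|\hat\chi(\xi)|\le C(1+|\xi|)^{-d-2}e^{-\omega_t(|\xi|)} .$$
In particular, $|\chi|\le C$ and $|\nabla\chi|\le C$.

**Proof.** Let $\hat\chi_0(\xi)=G(|\xi|)$. Since $G$ is even, this extends to the entire function $G(\sqrt{\zeta\cdot\zeta})$ on $\mathbb C^{d'}$. The Phragmén–Lindelöf principle gives $|G(w)|\le Ce^{(\Lambda(t)+1)|\operatorname{Im}w|}$, and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. By the Paley–Wiener–Schwartz theorem, $\chi_0$ is supported in the ball of radius $\Lambda(t)+1$.

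The decay of $G$ gives $|\chi_0|,|\nabla\chi_0|\le C$. For a small constant $a>0$ and $Z\sim\mathcal N(0,aI)$,
$$\int\chi_0(x)e^{-a|x|^2/2}dx=(2\pi)^{d'}\,\mathbb E\,G(|Z|)\ge(2\pi)^{d'}(1-Ca)\ge1 .$$
The exterior of a ball of constant radius contributes at most $1/2$ to this integral. So $\chi_0(x_1)\ge c$ for some $x_1$ with $|x_1|\le C$. Take $\chi=C\chi_0(\cdot+x_1)$. ∎

For $d'=d$ we split $\chi=g_t+e_t$, where $\hat g_t=\hat\chi\,\mathbf 1_{\omega(|\xi|)\le t}$. Both parts are real, and (2) gives
$$|\hat g_t|^2/\rho\le C(1+|\xi|)^{-d-2},\qquad|\hat e_t|\le Ce^{-t}(1+|\xi|)^{-d-2}.\tag{6}$$
Thus $\|g_t\|\le C$ and $|e_t|\le Ce^{-t}$. Once $t$ exceeds a constant, $g_t(x)\ge1$ for $|x|\le c$.

### A.3 Proof of Theorem 6

**Part (a).** Take $t=\ln(1/\eta)+C$ and a small constant multiple of $g_t(\cdot-z)$. Outside the support of $\chi$ we have $g_t=-e_t$. By (3) and (4), that support has radius at most $L(\eta^{-2})+C$.

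**Part (b).** Let $t=\ln(1/\eta)$ and $\Lambda=\Lambda(t)$. Changing the expression inside $(\cdot)_+$ by a constant only changes $c$ and $C$, so by (3) we may replace $L(\eta^{-2})$ with $\Lambda$. Since $|g(z)|\le1$, we may assume $t\ge1$, $\Lambda\ge1$ and $\Delta\le\Lambda$. We may also assume $R\le\Lambda^2$, because shortening the runway to this length changes that expression by at most $1$.

*Step 1: localization.* Let $\chi$ be the one-dimensional function of Lemma 13, supported in $[-b_0,b_0]$ with $b_0=\Lambda+C$. With $v$ the direction of the runway, define
$$\frac1\vartheta=1+\frac{b_0}{R+\Delta},\qquad \Delta'=\frac\Delta\vartheta,\qquad \psi(u)=g(z+\vartheta uv)\,\chi((1-\vartheta)u).$$
Then $|\psi(0)|\ge|g(z)|$, and $\psi$ is supported in $|u|\le R+\Delta+b_0\le Ct$. For $u\le-\Delta'$, either $z+\vartheta uv$ lies on the runway or the second factor vanishes. Hence $|\psi(u)|\le Ce^{-t}$ for these $u$.

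The frequencies of $\psi$ are the convex combinations $\vartheta\,\xi\cdot v+(1-\vartheta)\xi'$ of frequencies of its factors. Such a combination has size at least $r$ only if $|\xi|\ge r$ or $|\xi'|\ge r$. By Cauchy–Schwarz, $\int_{|\xi|\ge r}|\hat g|\le\sqrt{\tau(r)}\le1$. So (2) and Lemma 13 give
$$\int_{|\xi|\ge r}|\hat\psi|\le C(1+r)^{d/2}e^{-\omega_t(r)}.\tag{7}$$

*Step 2: a bound on the Laplace transform.* Let
$$\Phi(\zeta)=\int_{-\Delta'}^\infty\psi(u)e^{-iu\zeta}du,\qquad t'=t-\ln t,\qquad w(\xi)=\omega_{t'}(|\xi|).$$
On the real line, $|\Phi-2\pi\hat\psi|\le Cte^{-t}=Ce^{-t'}$. On each shell $j\le\xi^2<j+1$, the function $w$ varies by at most $A$. Summing (7) over these shells yields
$$\int|\Phi(\xi)|\,e^{w(\xi)}(1+|\xi|)^{-d-2}d\xi\le C.\tag{8}$$

The function $\Psi(\zeta)=e^{-i\Delta'\zeta}\Phi(\zeta)(1+i\zeta)^{-d-2}$ is bounded and holomorphic in the lower half-plane. Hence $\ln|\Psi|$ is at most the Poisson integral of its boundary values. Let $P_p(\xi)=p/(\pi(p^2+\xi^2))$ with $p\ge1$. Jensen's inequality and (8) give
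$$\ln|\Psi(\xi_0-ip)|\le C-\int w(\xi)P_p(\xi-\xi_0)\,d\xi .$$
The sublevel sets of $w$ are centered intervals, so the integral is smallest at $\xi_0=0$. There it is at least $p\Lambda(t')-Ap^2$, by (3).

Put $E=\Lambda(t')-\Delta'$. By (4) and the definition of $\Delta'$,
$$E\ge\frac R{R+\Delta}\Lambda-\Delta-C.\tag{9}$$
If $E<2A$, the claim is trivial. Otherwise, take $p=E/(2A)$ to obtain, for all real $\xi$,
$$|\Phi(\xi-ip)|\le C(1+p+|\xi|)^{d+2}e^{-E^2/4A}.$$

*Step 3: the value at zero.* Let $\varphi$ be a fixed smooth probability density supported in $[-1,1]$, and let $0<b\le1/p$. By Parseval's identity,
$$\Big|\int_{-\Delta'}^\infty\psi(u)e^{-pu}\,b^{-1}\varphi(u/b)\,du\Big|\le Cb^{-d-3}e^{-E^2/4A}.$$
Extending the integral to $\mathbb R$ changes it by at most $Ce^{-t}$. The weight $e^{-pu}b^{-1}\varphi(u/b)$ has total mass in $[1/e,e]$.

Let $h=\min\{\kappa,1\}/4$. Since $\int|\xi|^{2h}\rho<\infty$, we have $|g(x)-g(x')|\le C|x-x'|^h$. Thus $|\psi(u)-\psi(0)|\le Cb^h$ for $|u|\le b$, and
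$$|g(z)|\le C\big(b^{-d-3}e^{-E^2/4A}+b^h+e^{-t}\big).$$
Choose $b=\min\{1/p,\ e^{-E^2/(8A(d+3))}\}$. As $E^2\le\Lambda^2\le Ct$, each term is at most $Ce^{-cE^2}$. Together with (9), this proves the claim. ∎

### A.4 The lower bound

**Lemma 14.** Suppose $|s-s'|\le\eta$ on a Borel set $K$. Let $Z$ be the first evaluated parameter outside $K$, or a dummy symbol if there is none within $n$ steps. The laws of $Z$ under $s$ and $s'$, with the same $f$, differ in total variation by at most $\eta\sqrt n/(2\sigma_\nu)$.

**Proof.** The variable $Z$ is determined by the algorithm's randomness and at most $n$ evaluations in $K$. By the chain rule, the Kullback–Leibler divergence is at most $n\eta^2/(2\sigma_\nu^2)$. Apply Pinsker's inequality. ∎

**Proof of Theorem 7.** The inequality for $\bar\Delta$ follows from (3) and (4). Let $K=S^+(\bar\Delta)$, and let $F$ be the set of remaining safe parameters. Both sets are closed, and their distance is at least $\bar\Delta$. We may assume $F\ne\emptyset$. Set
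$$\eta=\min\{\varepsilon,\ \delta\sigma_\nu/\sqrt n\},\qquad t=\tfrac12\ln(nQ^6)+C_1,$$
with $C_1$ a large constant. Then $Be^{-t}\le e^{-C_1}\eta$.

Tile $\mathbb R^d$ by closed lattice cubes of a small constant side. Let $E_j$ be those that meet $F$, with centers $z_j$. The side is chosen so that $g_t(\cdot-z_j)\ge1$ on $E_j$.

We have $\sum_j\max_{E_j}s^2\le C\|s\|^2$. Indeed, $\rho(r)\le C(1+r^2)^{-(d+\kappa)/2}$, so the kernel matrix of any points $y_j\in E_j$ is dominated by a constant multiple of a Matérn kernel matrix. The latter has bounded row sums, by exponential decay, and hence bounded operator norm. We can therefore choose $m_j>\max_{E_j}|s|$ with $\sum m_j^2\le C\|s\|^2$.

For signs $\iota_j\in\{\pm1\}$, define
$$h_\iota=\sum_j\iota_jm_j\,g_t(\cdot-z_j).$$
The function $M(\xi)=\sum\iota_jm_je^{-i\xi\cdot z_j}$ is periodic with mean square $\sum m_j^2$. Thus $\int|M|^2(1+|\xi|)^{-d-2}d\xi\le C\|s\|^2$, and (6) gives $\|h_\iota\|\le C\|s\|$.

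If the constant in $\bar\Delta$ is large enough, every $\chi(\cdot-z_j)$ vanishes on $K$. On $K$ we then have, by (6) and Cauchy–Schwarz,
$$|h_\iota|\le\int|M||\hat e_t|\le Ce^{-t}\|s\|\le\eta .$$
By the assumption on $\|s\|$, every $s+h_\iota$ has norm at most $B$. It is also nonnegative at $x_0$. Safety under $s+h_\iota$ and Lemma 14 give
$$\mathbb P_s\big(Z\in F,\ (s+h_\iota)(Z)<0\big)\le3\delta/2 .$$

Now choose the signs uniformly at random, and let $x\in F\cap E_j$. With probability at least $1/4$, we have $\iota_j=-1$ and the other terms have a nonpositive sum at $x$. In that case $(s+h_\iota)(x)<0$. Averaging over the signs gives $\mathbb P_s(Z\in F)\le6\delta$. Any other exit from $K$ is unsafe under $s$ and has probability at most $\delta$. ∎

### A.5 The upper bound

**Proof of Lemma 4.** On $\mathcal E$ we have $|\mu_j^f|\le B+\beta_n=\phi/2$. The acquisition function therefore lies between $4\sigma_j^2/(9\phi^2)$ and $\max\{1/\lambda,4/\phi^2\}\sigma_j^2$. Hence $\sigma_j(x_{j+1})\ge\theta\max_{S_j}\sigma_j$. Moreover,
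$$\sum_{j<n}\frac{\sigma_j^2(x_{j+1})}{1+\lambda}\le\sum_{j<n}\ln\Big(1+\frac{\sigma_j^2(x_{j+1})}\lambda\Big)\le2\gamma_n ,$$
which proves the first claim.

If $2\beta_n\eta_n<\varepsilon$, the continuous function $\mu^s_{\hat\jmath}-\beta_{\hat\jmath}\sigma_{\hat\jmath}$ is positive on $S_{\hat\jmath}\cap X_\varepsilon$. This set is therefore both open and closed in $X_\varepsilon$, which proves the second claim. ∎

We connect the posterior to Theorem 6 through the function $g_z=k_{\hat\jmath}(z,\cdot)/\sigma_{\hat\jmath}(z)$. We have $k_{\hat\jmath}(z,\cdot)=\Sigma k(z,\cdot)$ for an operator $0\preceq\Sigma\preceq I$ on $\mathcal H$. Together with Cauchy–Schwarz and Lemma 4, this gives on $\mathcal E$
$$\|g_z\|\le1,\qquad g_z(z)=\sigma_{\hat\jmath}(z),\qquad|g_z|\le\eta_n\text{ on }S_{\hat\jmath}.\tag{10}$$
Next we bound $\gamma_n$ by a low-rank splitting, as in Vakili et al. (2021).

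**Lemma 15.** Let $W,t\ge0$ satisfy $\tau(W)\le e^{-2t}$ and $n/\lambda\le e^{2t}$. Then $\gamma_n\le C(1+WD+t)^{d+1}$.

**Proof.** Represent $x$ by the feature $e^{i\xi\cdot(x-x_0)}$ in $L^2(\rho)$, and let $p=\lceil e^2WD+t\rceil+1$. Consider the polynomials of degree below $p$, restricted to $|\xi|\le W$. They form a space of dimension at most $p^d$. By Taylor's theorem, the squared distance from each feature to this space is at most
$$\tau(W)+\big((WD)^p/p!\big)^2\le2e^{-2t}.$$
Orthogonal projection splits a kernel matrix into two positive semidefinite parts. One has rank at most $p^d$ and trace at most $n$. The other has trace at most $2ne^{-2t}$. Hence $2\gamma_n\le p^d\ln(1+e^{2t})+2$. ∎

**Proof of Theorem 8.** We first choose $\lambda$ so that
$$\beta_n\le Q^C,\qquad L(\eta_n^{-2})\ge L(n)-C\sqrt{\ln Q}.\tag{11}$$
The idea of enlarging $\lambda$ to control $\beta_n$ is from Whitehouse et al. (2023).

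Let $t=\frac12\ln n$. We may assume $t\ge1$, since otherwise (1) cannot hold. Put $\bar\omega=-\frac12\ln\tau$. This function is continuous and nondecreasing, and by (2) it satisfies $\omega(r)\le\bar\omega(r)+C\ln(2+r)$. Let $W$ be the largest $r\in[0,t]$ with $\bar\omega(r)\ge\sqrt r$, and let $t_1=\min\{t,\bar\omega(W)\}$. Then $W\le t_1^2$ and $\tau(W)\le e^{-2t_1}$.

If $t_1<t$, the difference $\omega_t(r)-\omega_{t_1}(r)$ is at most

- $Ar^2$ for all $r$;
- $C\ln(2+r)$ for $r\le W$;
- $\sqrt r+C\ln(2+r)$ for $W<r\le t$;
- $t$ for $r>t$.

Integrating against $r^{-2}$ gives $\Lambda(t_1)\ge\Lambda(t)-C$, which also holds if $t_1=t$.

Let $\Gamma=C(1+WD+t_1)^{d+1}\ge1$ be the bound of Lemma 15, and set $\lambda=\Gamma ne^{-2t_1}$. Then $\gamma_n\le\Gamma\le\lambda$, so $\beta_n\le Q^C$ and $\theta\ge Q^{-C}$. Moreover,
$$\ln\frac1{\eta_n}\ge t_1-\ln\frac{2\Gamma}\theta\ge t_1-C\ln(1+t_1)-C\ln Q .$$
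Two applications of (4), together with (3), prove (11).

Suppose instead that $\rho$ decays at least exponentially and $\lambda=\sigma_\nu^2$. Lemma 15 with $t=\frac12\ln(nQ^2)$ and $W=C(1+t)$ gives
$$\gamma_n,\ \beta_n,\ 1/\theta,\ n\eta_n^2\le(Q\ln(3n))^C.\tag{12}$$
By (3) and (4), (11) then holds with $Q\ln(3n)$ in place of $Q$. The rest of the proof is the same in both cases.

We now work on $\mathcal E$. By (1) and (11),
$$(\Delta+b)(1+\Delta/R)\le L(\eta_n^{-2}),\qquad b=C_2\sqrt{\ln Q},$$
where $C_2$ can be made as large as needed by enlarging the constant in (1). Since $L(m)\le C(1+\sqrt{\ln m})$ for $m\ge1$, a large $C_2$ forces $2\beta_n\eta_n<\varepsilon$. By Lemma 4, $S_{\hat\jmath}\cap X_\varepsilon$ is a union of components of $X_\varepsilon$, and it contains $x_0$.

Suppose this set contains a runway for $z\in X_\varepsilon$ of length $R$ and gap at most $\Delta$. Then (10) and Theorem 6(b) give
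$$\sigma_{\hat\jmath}(z)\le Ce^{-cb^2}\le\frac\varepsilon{2\beta_n},$$
so $z\in S_{\hat\jmath}$. By minimality, $S^-(\Delta,R)\subseteq S_{\hat\jmath}\subseteq S_n$. Finally, $|f-\mu^f_{\hat\jmath}|\le\beta_n\eta_n<\varepsilon/2$ on $S_{\hat\jmath}$, which gives the bound on $f(\hat x)$. ∎

**Proof of Corollary 9.** If $N$ is finite, Theorem 7 and $7\delta<1/2$ imply
$$(1-o(1))\Delta\le L(NQ^6)+C\le L(N)+O(\sqrt{\ln\Delta}).$$
For bounded $L$ this is impossible when $\Delta$ is large.

For unbounded $L$, let $n$ be the least budget that satisfies (1) for the gap $(1+o(1))\Delta$. Run Algorithm 1 and then evaluate $z$ if $z\in S_n$. This shows $N\le n+1$. By (3), (4) and the minimality of $n$, we have $L(n+1)=(1+o(1))\Delta$. ∎

### A.6 Proof of Theorem 11

In this subsection, constants may also depend on the fixed sets and on $t$, but not on $\ell$. We write $y=\operatorname{Im}\zeta$, and $K^r$ for the open $r$-neighborhood of $K$ in $\mathbb C^d$. We use three known facts.

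1. The complexified RBF space consists of the entire functions with
$$\|g\|^2=(\pi\ell^2)^{-d}\int_{\mathbb C^d}|g|^2e^{-2|y|^2/\ell^2}<\infty ,$$
and $|g(\zeta)|^2\le\|g\|^2e^{2|y|^2/\ell^2}$ (Steinwart et al., 2006).
2. For a family of plurisubharmonic functions that is locally uniformly bounded above, the upper semicontinuous regularization of the supremum is plurisubharmonic. The same holds for the limit superior of such a sequence, unless it is identically $-\infty$ (Klimek, 1991, Section 2.9).
3. Let $a>0$, let $\varphi-a|\zeta|^2$ be plurisubharmonic on $\mathbb C^d$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$. Then $\bar\partial v=\alpha$ has a solution with $\int|v|^2e^{-\varphi}\le\frac2a\int|\alpha|^2e^{-\varphi}$ (Hörmander, 1990, Section 4.4; Demailly, 2012, Chapter VIII).

We also need smallness on $K_i$ to extend to a complex neighborhood.

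**Lemma 16.** There is a function $\varpi(r)\to0$ as $r\to0$ with the following property. If $u\in\mathcal U$ and $u\le-a\le0$ on $K_i$, then $u\le-a+(1+a)\varpi(r)$ on $K_i^r$ for all small $r$.

**Proof.** By the cone condition for Lipschitz domains, each $x\in K_i$ admits a matrix $M$ with $x+M[0,1]^d\subset K_i$ and $\|M\|,\|M^{-1}\|\le C$. On the polydisc $\{|w_l|<2\text{ for all }l\}$ we have $u(x+Mw)\le C$.

Let $H$ be the harmonic measure of the slit $[0,1]$ in the disc $\{|w|<2\}$. It is continuous and equals $1$ on the slit. The maximum principle, applied to one variable at a time, gives
$$u(x+Mw)\le C-(a+C)\prod_{l=1}^dH(w_l).$$
The product tends to $1$ as $w\to0$. ∎

**Proof of part (b).** Rescaling to unit lengthscale preserves $\ln Q=o(\ell^{-2})$. By (12), $\beta_n\le e^{o(\ell^{-2})}$ and $\eta_n^2\le e^{-(t-o(1))/\ell^2}$. As $t>T^*\ge0$, Lemma 4 shows that, on $\mathcal E$ and for small $\ell$, the set $S_{\hat\jmath}$ contains every $K_i$ that it meets.

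Suppose that, along a sequence $\ell\to0$, some outcomes in $\mathcal E$ have $K_J\not\subseteq S_{\hat\jmath}$. Passing to a subsequence, we may assume that $I=\{i:K_i\subseteq S_{\hat\jmath}\}$ is constant. It contains $0$ and not $J$.

Fix any $z\in F_I$. Since $z\notin S_{\hat\jmath}$, we have $\sigma_{\hat\jmath}(z)>\varepsilon/(2\beta_n)$. By (10) and fact 1, the functions $u_\ell=\ell^2\ln|g_z|^2$ lie in $\mathcal U$ and satisfy
$$u_\ell(z)\ge-o(1),\qquad u_\ell\le-t+o(1)\text{ on }K_I .$$
Let $u$ be their regularized limit superior. By fact 2, $u\in\mathcal U$ and $u(z)=0$. By Lemma 16, $u\le-t$ on $K_I$. Hence $T(K_I,z)\ge t$ for every $z\in F_I$, which contradicts $t>T^*$.

**Proof of part (a).** Let $I$ attain $T^*$, and write $K=K_I$ and $F=F_I$. Fix $t<t_3<t_2<t_1<T^*$. We construct one admissible constraint that is indistinguishable from $s=s_\ell$ near $K$ and negative near $F$.

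*Step 1: a weight.* For each $z\in F$, choose $u_z\in\mathcal U$ with $u_z(z)=0$ and $u_z\le-t_1$ on $K$. For $a\in\mathbb C^d$, the function
$$u_{z,a}(\zeta)=u_z(\zeta-a)+4\,y\cdot\operatorname{Im}a-2|\operatorname{Im}a|^2$$
lies in $\mathcal U$ and equals $2|y|^2$ at $\zeta=z+a$. By Lemma 16, there is $r>0$ such that $u_{z,a}\le-t_2$ on $K^{3r}$ for all $z\in F$ and $|a|<3r$.

Let $U\in\mathcal U$ be the regularized supremum of these functions. Then $U=2|y|^2$ on $F^{3r}$ and $U\le-t_2$ on $K^{3r}$. In particular, these two neighborhoods are disjoint.

Take smooth cutoffs $\chi_1,\chi_2:\mathbb C^d\to[0,1]$, where $\chi_i$ equals $1$ on $F^{ir}$ and has compact support in $F^{(i+1)r}$. Set
$$V=(1-\vartheta)U+2\vartheta|y|^2-\varrho\chi_1 .$$
Choose $\vartheta>0$ small enough that $V\le-t_3$ on $K^{3r}$. The complex Hessian of $2|y|^2$ is the identity, so for small $\varrho>0$ the function $V-\frac\vartheta2|\zeta|^2$ is plurisubharmonic. We have $V\le2|y|^2$ everywhere, with equality wherever $\bar\partial\chi_2\ne0$, and $V=2|y|^2-\varrho$ on $F^r$.

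*Step 2: the alternative constraint.* Let $q$ be $B/8$ times the average of $k(\cdot,x)$ over an $\ell$-net of $\mathcal X$ with at most $C\ell^{-d}$ points. Then $\|q\|\le B/8$ and $q\ge cB\ell^d$ on $\mathcal X$.

By fact 3 with $\varphi=V/\ell^2$, the equation $\bar\partial v=(s+q)\bar\partial\chi_2$ has a solution with
$$(\pi\ell^2)^{-d}\int|v|^2e^{-V/\ell^2}\le C\ell^2B^2.\tag{13}$$
The function $\tilde s=(1-\chi_2)s-\chi_2q+v$ is entire. Since $V\le2|y|^2$, for small $\ell$ we have
$$\|\tilde s\|\le B/2+B/8+C\ell B\le B .$$
The symmetrization $s'(\zeta)=\frac12\big(\tilde s(\zeta)+\overline{\tilde s(\bar\zeta)}\big)$ equals $\operatorname{Re}\tilde s$ on $\mathbb R^d$ and also has norm at most $B$.

On $K^{3r}$ and on $F^r$ the function $v$ is holomorphic. The mean value inequality on balls of radius $\ell$, together with (13), gives at real points
$$|v|^2\le CB^2e^{-t_3/\ell^2}\ \text{ on }K^{r/2},\qquad|v|^2\le CB^2e^{-\varrho/\ell^2}\ \text{ on }F^{r/2}.$$
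On $K^{r/2}\cap\mathcal X$ we have $|s'-s|\le|v|$, so $s'(x_0)\ge0$ for small $\ell$. On $F^{r/2}\cap\mathcal X$ we have $s'\le-q+|v|<0$ for small $\ell$.

*Step 3: change of measure.* Apply Lemma 14 to the set $K^{r/2}\cap\mathcal X$. Since $t<t_3$ and $\ln Q=o(\ell^{-2})$, the total variation distance is $o(1)$. A first exit into $F^{r/2}$ is unsafe under $s'$, so it has probability at most $\delta+o(1)$ under $s$. For small $\ell$, every other first exit is unsafe under $s$, and so has probability at most $\delta$. Reaching $K_J$ requires one of these two events. ∎
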